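# How Much Joint Hyperparameter Tuning Does Class-wise Classification of Gaussian Data Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Many generative classifiers score each class from that class's data alone. The classes interact only through the choice of one of $M$ hyperparameter settings. We determine what this choice is worth for two Gaussian classes in $\mathbb R^d$, with isotropic random means, a common randomly oriented covariance matrix, and $n$ samples per class. Suppose that $d\ll n\ll d^2$ and that the covariance has finitely many distinct eigenvalues, each with multiplicity proportional to $d$. Among all classifiers with a smooth, non-degenerate score difference, and all ways of selecting the setting, the smallest limiting error is an explicit function of $n\log M/d^2$. It falls from the nearest-centroid error to the Bayes error, which is reached only when this ratio diverges. For arbitrary measurable scores, and any spectrum bounded above and away from zero, the nearest-centroid rule with known means cannot be beaten asymptotically when $(n+d)(1+\log M)=o(d^2)$.

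## 1 Introduction

A generative classifier fits a model to each class and assigns a new sample to the class that explains it best. In Bayesian discriminant analysis the models are Gaussian, and their covariance matrices are integrated out against Wishart priors [2, 3]. The remaining hyperparameters are usually chosen by cross-validation. Sheikh and Coolen [1] proposed maximizing the evidence instead, and reported comparable accuracy at lower cost.

The two routes differ in how information travels. With priors that are independent across classes the evidence factorizes, so each class is fitted without reference to the others. Cross-validation looks at all classes together and passes back one grid point. One would like to know how much accuracy such a joint choice can buy, for any prior and any method of choosing.

Generative and discriminative training have been compared for particular algorithms [5]. Goldberg [6] formalized learning from one class at a time and asked whether it is harder than joint learning. Long, Servedio and Simon [7] constructed a problem that a discriminative algorithm solves and no generative one does. For Gaussian data, Bickel and Levina [8] quantified the cost of ignoring correlations, and Dobriban and Wager [9] computed the error of regularized linear discriminants. Elkhalil et al. [10] showed that a regularized quadratic discriminant can need a much larger mean separation than its linear counterpart. None of these results measures the value of limited joint tuning.

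In this paper we compute that value for two classes that share an unknown covariance matrix. The natural unit for $\log M$ turns out to be $d^2/n$. On this scale we obtain the exact optimal error of smooth classifiers, for spectra with finitely many levels. Below this scale we need neither restriction, and joint tuning is asymptotically unable to improve on the nearest-centroid rule. This applies to both routes compared in [1].

Our construction uses binning with side information, in the Poisson matching form of Li and Anantharam [12]. Making two learners agree on a random object is also the theme of replicable learning [11]. The converse resembles a ground-state estimate for a particle in a magnetic field, and uses the change-of-measure idea behind Wang's Harnack inequality [13].

Section 2 defines the problem and states the results. Section 3 constructs the optimal classifier, and section 4 proves its optimality. Section 5 treats arbitrary scores. We examine the resulting trade-off in section 6 and close with a discussion.

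## 2 Definitions

### 2.1 Model and objectives

Two equiprobable classes $z=\pm$ have laws $\mathcal N(\mu_z,\Sigma)$, where
$$\Sigma=O\Sigma_0O^T,\qquad \mu_\pm=\bar\mu\pm\tfrac12\delta,\qquad \bar\mu\sim\mathcal N(0,I),\qquad \delta\sim\mathcal N(0,I/d).$$
Here $\Sigma_0$ is deterministic, $O$ is a Haar orthogonal matrix, and $O,\bar\mu,\delta$ are independent. The law of $\delta$ is a random-effects model as in [9]. Class $z$ supplies a training set $\mathcal D_z$ of $n$ samples. We write $Z_z$ for these samples with $\mu_z$ subtracted, $\Lambda=\Sigma^{-1}$, and $\|w\|_\Sigma^2=w\cdot\Sigma w$. The standard normal distribution function is $\Phi$.

A **class-wise classifier with $M$ settings** consists of measurable scores $s_z(x,\mathcal D_z,h)$ and a measurable selector $h=h(\mathcal D_+,\mathcal D_-)\in\{1,\dots,M\}$. It predicts $+$ if and only if
$$D(x)=s_+(x,\mathcal D_+,h)-s_-(x,\mathcal D_-,h)\ge0 .$$
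The scores and selector may depend on $n$, on $\Sigma_0$, and on a shared random seed independent of everything else. Computation is unrestricted. Evidence maximization in [1] has $M=1$, and the cross-validation grid used there has $M=10^4$.

The error is averaged over all randomness. Our lower bounds therefore also hold for the worst-case parameters.

A sequence of classifiers is **smooth** if three conditions hold:

1. The scores are continuously differentiable in $x$.
2. The mean of $|\nabla D(x)|^2$ over the test point, given everything else, is bounded in probability.
3. $\lim_{\eta\to0}\limsup_{d\to\infty}\mathbb P(|D(x)|\le\eta)=0$.

The scores may first be multiplied by a common positive constant. For example, polynomial scores of bounded degree are smooth if the variance of $D$ under $\mathcal N(\bar\mu,\Sigma)$ is bounded above and away from zero in probability. This follows from the Hermite expansion and the anti-concentration of Gaussian polynomials [15].

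### 2.2 The trade-off function

Our exact result concerns the following regime.

**(H)** As $d\to\infty$, $n/d\to\infty$ and $L:=d^2/n\to\infty$. The matrix $\Sigma_0$ has fixed eigenvalues $0<\sigma_1<\dots<\sigma_m$, with $m\ge2$. Their multiplicities satisfy $d_a/d\to\varrho_a>0$.

Note that $L=o(d)$. Let $P_a$ be the eigenprojections of $\Sigma$, and write $w_a=P_aw$ for $w\in\mathbb R^d$. For $q\in\mathbb R^m$ and $J\in(0,\infty)^m$, define
$$\gamma_{ab}=\frac{\varrho_a\varrho_b\sigma_a\sigma_b}{(\sigma_a-\sigma_b)^2},\qquad N(q,J)=2\sum_{a\ne b}\gamma_{ab}\frac{\sigma_b(q_a-q_b)^2}{J_a},$$
$$R(J)=\frac18\sum_a\varrho_aJ_a+\frac18\sum_{a\ne b}\gamma_{ab}\frac{(J_a-J_b)^2}{J_aJ_b}.$$
Sums over $a\ne b$ run over ordered pairs. Put $S(0)=1/\sum_a\varrho_a\sigma_a$, and for $\beta>0$ put
$$S(\beta)=\sup_{q\ne0,\ R(J)\le\beta}\ \frac{(\sum_a\varrho_aq_a)^2}{\sum_a\varrho_a\sigma_aq_a^2+N(q,J)}. \tag{1}$$

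**Theorem 1.** *Assume (H), and let $\log M/L\to\beta\in[0,\infty)$. Every smooth sequence of class-wise classifiers with $M$ settings satisfies*
$$\liminf_{d\to\infty}\ \mathrm{error}\ \ge\ \Phi\big(-\tfrac12\sqrt{S(\beta)}\big).$$
*Some smooth sequence, with scores affine in $x$, has error converging to this value.*

**Theorem 2.** *Let $\Sigma_0$ have eigenvalues in $[1/K,K]$. For all $d,n,M$, every class-wise classifier with $M$ settings satisfies*
$$\mathrm{error}\ \ge\ \Phi\Big(-\tfrac12\sqrt{d/\operatorname{Tr}\Sigma_0}\Big)-C_K\Big[\frac{(n+d)(1+\log M)}{d^2}\Big]^{1/3},$$
*where $C_K$ depends only on $K$.*

The first term in Theorem 2 is the limiting error of the nearest-centroid rule with known means.

## 3 The optimal classifier

### 3.1 Agreeing on a reference point

For $\beta=0$ the nearest-centroid rule attains the bound of Theorem 1. Let $\beta>0$. Fix $q$ with $\sum_a\varrho_aq_a>0$, and $J$ with $R(J)<\beta$.

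Class $z$ computes its sample mean $\hat\mu_z$ and sample covariance $\hat\Sigma_z$. It sorts the sample eigenvalues into consecutive groups of sizes $d_a$, with projections $\hat P^z_a$, and forms
$$Q_z=\sum_aq_a\hat P_a^z,\qquad C_z=\sum_a(LJ_a)^{-1}\hat P_a^z .$$
Put $\hat\mu=\frac12(\hat\mu_++\hat\mu_-)$, $\hat\delta=\hat\mu_+-\hat\mu_-$ and $\bar C=\frac12(C_++C_-)$. Let $p_z$ and $p_*$ be the densities of $\mathcal N(\hat\mu_z,C_z)$ and $\mathcal N(\hat\mu,\bar C)$.

The seed is a unit-intensity Poisson process $(c_i,t_i)$ on $\mathbb R^d\times\mathbb R_+$. Its points carry independent uniform colours from $\{1,\dots,M\}$. The selector finds the point $(c,t)$ that minimizes $t_i/p_*(c_i)$ and announces its colour $h$.

Among the points of that colour, class $z$ finds the location $c_z$ that minimizes $t_i/p_z(c_i)$. It then uses the affine score
$$s_z(x)=\tfrac12(x-c_z)\cdot Q_z(x-c_z)-\tfrac12(x-\hat\mu_z)\cdot Q_z(x-\hat\mu_z).$$

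Given the data, $c$ has density $p_*$, and $T=t/p_*(c)$ is an independent standard exponential variable. The region $\{(c',t'):t'/p_z(c')<t/p_z(c)\}$ has volume $t/p_z(c)$. Hence
$$\mathbb P(c_z\ne c\mid \text{data},c,t)\le \frac{T\,p_*(c)}{M\,p_z(c)}. \tag{2}$$

### 3.2 Cost and accuracy

Both $\|\hat\Sigma_z-\Sigma\|$ and $|\hat\mu_z-\mu_z|$ are $O_P(\sqrt{d/n})$. For $a\ne b$, first-order perturbation of the eigenprojections gives
$$\hat P_a^+\hat P_b^-=\frac{P_a(\hat\Sigma_+-\hat\Sigma_-)P_b}{\sigma_a-\sigma_b}+O_P(d/n)$$
in operator norm. In an eigenbasis, the $d_ad_b$ entries of the numerator have variance $2\sigma_a\sigma_b/(n-1)$. The remainder has squared Frobenius norm $o_P(L)$. The law of large numbers therefore gives
$$\|\hat P_a^+\hat P_b^-\|_F^2=(2\gamma_{ab}+o_P(1))L. \tag{3}$$

For $F_z=\sum_af_a\hat P_a^z$ we have $F_+-F_-=\sum_{a\ne b}(f_a-f_b)\hat P_a^+\hat P_b^-$, and these terms are mutually orthogonal. Suppose that $A$ and $B$ are within $o_P(1)$, in operator norm, of $\sum_a A_aP_a$ and $\sum_b B_bP_b$. Then
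$$\|A(F_+-F_-)B\|_F^2=2L\sum_{a\ne b}\gamma_{ab}A_a^2B_b^2(f_a-f_b)^2+o_P(L). \tag{4}$$

Write $C_\pm=\bar C^{1/2}(I\pm\Delta)\bar C^{1/2}$, so that $\|\Delta\|=o_P(1)$. Given the data, $\log[p_*(c)/p_z(c)]$ has mean
$$(1+o_P(1))\Big[\tfrac18\hat\delta\cdot\bar C^{-1}\hat\delta+\tfrac14\|\Delta\|_F^2\Big]=(R(J)+o_P(1))L,$$
by (4) and $|\delta_a|^2\to\varrho_a$. Its variance is $O_P(L)$. Since $R(J)<\beta$, (2) shows that $c_+=c_-=c$ with probability tending to one.

Put $\zeta=\hat\mu-c$, which has law $\mathcal N(0,\bar C)$ given the data. When the classes agree,
$$\nabla D=\tfrac12(Q_++Q_-)\hat\delta+(Q_+-Q_-)\zeta,\qquad D(\hat\mu)=\tfrac12\zeta\cdot(Q_+-Q_-)\zeta+o_P(1).$$
The covariance of $(Q_+-Q_-)\zeta$ has vanishing operator norm. Together with (4), this gives, in probability,
$$\delta\cdot\nabla D\to\sum_a\varrho_aq_a,\qquad \|\nabla D\|_\Sigma^2\to\sum_a\varrho_a\sigma_aq_a^2+N(q,J).$$

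The form $\zeta\cdot(Q_+-Q_-)\zeta$ has conditional variance $O_P(1/L)$. Its conditional mean is
$$\frac1{2L}\sum_{a\ne b}\frac{q_a}{J_b}\Big(\|\hat P_a^+\hat P_b^-\|_F^2-\|\hat P_b^+\hat P_a^-\|_F^2\Big),$$
which vanishes by (3). Thus $D(\hat\mu)\to0$, and hence $D(\bar\mu)\to0$.

The classifier is therefore smooth. Its limiting error is $\Phi(-\frac12\sqrt s)$, where $s$ is the ratio in (1). Shrinking $J$ slightly makes $R(J)$ strictly smaller, so the restriction $R(J)<\beta$ does not change the supremum. Normalize $q$ to make the denominator in (1) equal to one, and take a diagonal sequence. This proves attainability in Theorem 1.

## 4 The converse for smooth classifiers

### 4.1 Differences of class-wise vectors

The gradient of $D$ is a difference of two vectors, each computed from one class. We show that such a difference is exponentially unlikely to resemble $Q\delta$, where $Q=\sum_aq_aP_a$, unless $q$ is constant.

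Fix $r$, and draw probe points $x_1,\dots,x_r$ independently from $\mathcal N(\bar\mu,\Sigma)$. A **class-wise difference** is a vector
$$w=\phi_+(\mu_+,Z_+,x_1,\dots,x_r)-\phi_-(\mu_-,Z_-,x_1,\dots,x_r),$$
where $\phi_\pm$ are arbitrary measurable maps into $\mathbb R^d$.

**Proposition 3.** *Assume (H). Let $q$ be non-constant, $\lambda>0$ and $\nu\ge0$, and put $F=\inf_J[R(J)+\lambda N(q,J)]$. For each $\beta'<F-\lambda\nu$ there is $\eta>0$ with the following property. For all large $d$ and all class-wise differences $w$, the vector $\xi=w-Q\delta$ satisfies*
$$\mathbb P\Big(\|\xi\|_\Sigma^2\le\nu+\eta,\ \max_a|\xi_a\cdot\delta_a|\le\eta\Big)\le e^{-\beta'L}. \tag{5}$$

The proof occupies the next two subsections.

### 4.2 The integral to be computed

We first detach the probe points from the means. Put $\varkappa=\sigma_1/(2r)$ and write $x_l=c+e_l$. Here $c=\bar\mu+\mathcal N(0,\varkappa I)$. Given $O$, the $e_l$ are centred Gaussian vectors, independent of the rest, with $\operatorname{Cov}(e_l,e_{l'})=\mathbf 1_{l=l'}\Sigma-\varkappa I$. This is a valid covariance and reproduces the law of the probes.

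Condition on $c$. Then $\bar\mu$ is Gaussian with covariance $\omega^2I$, where $\omega^2=\varkappa/(1+\varkappa)$, and it is independent of $O$ and the $e_l$. Call its density $\psi^2$.

Let $\tilde{\mathbb E}$ denote expectation with the extra weight $e^{-|\delta|^2/8\omega^2}$. Under this weight $(\mu_+,\mu_-)$ has density $\psi(\mu_+)\psi(\mu_-)\varphi_d(\mu_+-\mu_-)$, where $\varphi_d$ is the density of $\mathcal N(0,I/d)$.

Draw $v\sim\mathcal N(0,2\lambda L\Sigma)$, independently of the rest given $O$. Put $\kappa_a=2\lambda L\sigma_ad_a/d$. For a small $\epsilon$ and a large $A$, consider
$$\mathcal I=\tilde{\mathbb E}\Big[e^{iv\cdot\xi}\prod_a\int_{-A}^A\! ds\ e^{s\,v_a\cdot\delta_a-\frac12(1+2\epsilon)\kappa_as^2}\Big].$$
This converges absolutely for large $d$, because $L=o(d)$. We will evaluate it in two ways. Both involve the real function
$$H_a(\theta,u)=\int_{-A}^A\!ds\ e^{-\frac12\kappa_a\vartheta s^2+i\kappa_aus},\qquad \vartheta=1+2\epsilon-\theta .$$
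If $|\theta-1|\le\epsilon$, then $\vartheta\in[\epsilon,3\epsilon]$. For $A=A(\epsilon)$ large enough we then have, uniformly in $u$,
$$H_a(\theta,u)=\sqrt{\frac{2\pi}{\kappa_a\vartheta}}\ \Big[e^{-\kappa_au^2/2\vartheta}+O(e^{-FL})\Big]. \tag{6}$$

In both evaluations the first argument of $H_a$ has law $\chi^2_{d_a}/d_a$. It leaves $[1-\epsilon,1+\epsilon]$ with probability exponentially small in $d$. Since $|H_a|\le2Ae^{\kappa_aA^2\theta/2}$, Cauchy–Schwarz shows that such events contribute at most $e^{O(L)-c_\epsilon d}$, with $c_\epsilon>0$. They are therefore negligible.

*First evaluation.* Integrating over $v$ gives
$$\mathcal I=\tilde{\mathbb E}\Big[e^{-\lambda L\|\xi\|_\Sigma^2}\prod_aH_a\Big(\frac{d|\delta_a|^2}{d_a},\frac{d\,\xi_a\cdot\delta_a}{d_a}\Big)\Big].$$
The main term in (6) is positive. If $\mathcal E$ denotes the event in (5), it follows that
$$\mathcal I\ \ge\ e^{-L[\lambda\nu+O(\eta+\eta^2/\epsilon)+o(1)]}\,\mathbb P(\mathcal E\mid c)-e^{-FL+o(L)}. \tag{7}$$

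*Second evaluation.* Put $f_z(\mu)=\psi(\mu)e^{iv\cdot\phi_z(\mu,Z_z,x_1,\dots,x_r)}$, which has unit $L^2$ norm. Its unitary Fourier transform $\hat f_z(p)$ depends on $(v,e_1,\dots,e_r,Z_z)$, but does not otherwise involve $O$. Plancherel's identity gives
$$\int d\mu\,f_+(\mu+\delta)\overline{f_-(\mu)}=\int dp\,\hat f_+(p)\overline{\hat f_-(p)}\,e^{ip\cdot\delta}.$$
Now integrate over $\delta$, and use the independence of $Z_+$ and $Z_-$ given $O$. With $\pi=p-Qv$, the result is
$$\mathcal I=\mathbb E\int dp\ \mathcal M(p,v)\ \big(\mathbb E_{Z|O}\hat f_+\big)\,\overline{\big(\mathbb E_{Z|O}\hat f_-\big)},$$
$$\mathcal M(p,v)=e^{-|\pi|^2/2d}\prod_aH_a\Big(\frac{|v_a|^2}{d\kappa_a},\frac{\pi_a\cdot v_a}{d\kappa_a}\Big). \tag{8}$$

### 4.3 Rotating the covariance matrix

Replace $p,v,e_l$ by $Op,Ov,Oe_l$. Then $\mathcal M$ and the law of $(v,e_1,\dots,e_r)$ no longer involve $O$, and $P_a$ and $Q$ refer to $\Sigma_0$. Fix the $e_l$ and one class. Define
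$$K_1(p,v)=\mathbb E_O\big|\mathbb E_{Z|O}\hat f\big|^2,\qquad K_2(p,v)=\mathbb E_O\mathbb E_{Z|O}|\hat f|^2,$$
where $\hat f$ is evaluated at $(Op,Ov,Oe_1,\dots,Oe_r,Z)$. We have $K_1\le K_2$, and $\int K_2\,dp=1$ for every $v$.

Let $\mathfrak m$ be the product of Lebesgue measure in $p$ and the Gaussian law of $v$. We claim that, for each $F'<F$ and sufficiently small $\epsilon$,
$$\int|\mathcal M|\,K_1\,d\mathfrak m\le e^{-F'L+o(L)}, \tag{9}$$
uniformly in $c$, the $e_l$ and $\phi_\pm$. By Cauchy–Schwarz in (8), $|\mathcal I|$ then has the same bound. Choosing $F'>\beta'+\lambda\nu$, then $\epsilon$ and $A$, and finally $\eta$, proves Proposition 3 through (7).

*Change of measure.* Let $U$ be a rotation that fixes every $e_l$. Apply Cauchy–Schwarz to pass from the law of $Z$ given $O$ to its law given $OU^{-1}$. Invariance of Haar measure then gives
$$K_1(p,v)\le e^{\mathcal C(U)}K_2(Up,Uv),\qquad \mathcal C(U)=n\log\int\frac{g_0^2}{g_U}. \tag{10}$$
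Here $g_0$ and $g_U$ are the centred Gaussian densities with covariances $\Sigma_0$ and $U^{-1}\Sigma_0U$.

Suppose $U=I+\Omega+O(L^2/d^2)$ in Frobenius norm, with $\Omega$ antisymmetric and $\|\Omega\|_F=O(L/d)$. Expanding the Gaussian integral, and using $nL^2/d^2=L$, yields
$$\mathcal C(U)=n\sum_{a<b}\frac{\varrho_a\varrho_b}{\gamma_{ab}}\|P_a\Omega P_b\|_F^2+o(L). \tag{11}$$

*Reduction to finitely many variables.* Let $\pi'$ and $v'$ be the components of $\pi$ and $v$ orthogonal to all the vectors $P_ae_l$. Put $X=\pi'/\sqrt{Ld}$ and $Y=v'/\sqrt{Ld}$. We call the $3m$ numbers $(|X_a|^2,\,X_a\cdot Y_a,\,|Y_a|^2)$ the *state*.

We discard three regions in turn. Each contributes at most $e^{-FL+o(L)}$ to (9).

- The first is where $\big||v_a|^2/d\kappa_a-1\big|>\epsilon$ for some $a$, or $|v-v'|^2>\epsilon Ld$. Its probability is exponentially small in $d$.
- The second is where $|\pi|^2>2FLd$. Here the first factor of $\mathcal M$ suffices.
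- The third is where $|\pi_a\cdot v_a|>C\sqrt\epsilon\,Ld$ for some $a$. Here (6) suffices, with $C$ independent of $\epsilon$.

On what remains, $|\mathcal M|\le e^{-L|X|^2/2+o(L)}$. The state lies within $O(\sqrt\epsilon)$ of the compact set
$$\mathcal K=\big\{|X|^2\le2F,\ \ X_a\cdot Y_a=0,\ \ |Y_a|^2=2\lambda\sigma_a\varrho_a\ \text{ for all }a\big\}.$$

*The flow.* Write $u\wedge u'=uu'^T-u'u^T$. For constants $g_{ab}$ and $t_{ab}$, consider
$$\dot p=\Omega p,\quad \dot v=\Omega v,\qquad \Omega=\frac Ld\Big[\sum_{a\ne b}\frac{g_{ab}}{\varrho_a\varrho_b}X_a\wedge Y_b+\sum_{a<b}\frac{t_{ab}}{\varrho_a\varrho_b}X_a\wedge X_b\Big].$$
This flow preserves $|p|$ and $|v|$, so its time-one map is a diffeomorphism. The map has the form $(p,v)\mapsto(Up,Uv)$, where the rotation $U=U(p,v)$ fixes every $e_l$. On bounded sets of states, $X$ and $Y$ move by $O(L/d)$, and (11) applies.

We have $\dot X_a=P_a\Omega[X+(Q-q_a)Y]$ and $\dot Y_a=P_a\Omega Y$. Thus
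$$\dot X_a=\tfrac Ld(A_aX_a+B_aY_a),\qquad \dot Y_a=\tfrac Ld(A'_aX_a+B'_aY_a),$$
with coefficients linear in the state. In particular, with $t_{ba}=-t_{ab}$,
$$A_a=\sum_{b\ne a}\frac{(g_{ab}Y_b+t_{ab}X_b)\cdot(X_b+(q_b-q_a)Y_b)}{\varrho_a\varrho_b}.$$
Each of $X_a$ and $Y_a$ ranges over a space of dimension $d_a-O(1)$. The divergence of the flow with respect to $\mathfrak m$ is therefore
$$\operatorname{div}=L\sum_a\Big[\varrho_a(A_a+B'_a)-\frac{A'_aX_a\cdot Y_a+B'_a|Y_a|^2}{2\lambda\sigma_a}\Big]+o(L).$$
On $\mathcal K$ only $L\sum_a\varrho_aA_a$ survives to leading order.

The Jacobian of the time-one map with respect to $\mathfrak m$ is $e^{\operatorname{div}+o(L)}$. Apply (10), change variables, and use $\int K_2\,d\mathfrak m=1$. The remaining points whose states lie in a bounded set $\mathcal O$ then contribute at most
$$\exp\big\{-L\inf_{\mathcal O}\Psi+o(L)\big\},\qquad \Psi=\tfrac12|X|^2+\lim_{d\to\infty}\frac{\operatorname{div}-\,\mathcal C(U)}L$$
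to (9). The function $\Psi$ is a polynomial in the state.

*Optimization.* On $\mathcal K$, write $|X_a|^2=\varrho_aJ_a/4$. The three terms of $P_a\Omega P_b$ are mutually orthogonal there, so
$$\Psi=\frac18\sum_a\varrho_aJ_a+2\lambda\sum_{a\ne b}\sigma_b\Big[g_{ab}(q_b-q_a)-\frac{g_{ab}^2J_a}{4\gamma_{ab}}\Big]+\frac14\sum_{a<b}\Big[t_{ab}(J_b-J_a)-\frac{t_{ab}^2J_aJ_b}{4\gamma_{ab}}\Big].$$
If every $J_a$ is positive, the maximum over $g$ and $t$ is exactly $R(J)+\lambda N(q,J)\ge F$. If some $J_a=0$, the supremum is infinite, because $q_b\ne q_a$ for some $b$.

Each point of $\mathcal K$ therefore has a choice of $(g,t)$ and a neighbourhood on which $\Psi>F'$. Finitely many of these neighbourhoods cover $\mathcal K$. For small $\epsilon$ they cover all remaining states. This proves (9), and with it Proposition 3. ∎

### 4.4 From gradients to error rates

For a vector $w$, put $q_a=w_a\cdot\delta_a/|\delta_a|^2$ and $\nu=\|w-Q\delta\|_\Sigma^2$. Then
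$$w\cdot\delta=\sum_aq_a|\delta_a|^2,\qquad \|w\|_\Sigma^2=\sum_a\sigma_aq_a^2|\delta_a|^2+\nu .$$
Fix $\eta_0>0$, and consider the inequality
$$|w\cdot\delta|\le\sqrt{S(\beta)}\,\|w\|_\Sigma+\eta_0. \tag{12}$$
Work on the event that every $|\delta_a|^2$ is close to $\varrho_a$, whose probability tends to one. Vectors of bounded length that violate (12) then have $(q,\nu)$ in a fixed compact set. By (1), at every point of this set $q$ is non-constant, and no $J$ satisfies both $R(J)\le\beta$ and $N(q,J)\le\nu$.

For such $q$, the functions $R$ and $N$ are positive and convex in $\log J$, and their sum is coercive. The pairs that dominate $(R(J),N(q,J))$ for some $J$ therefore form a closed convex set, which omits $(\beta,\nu)$. Take a strictly separating line, and increase both of its non-negative coefficients slightly. This gives $\lambda>0$ with $F-\lambda\nu>\beta$.

Proposition 3 and a finite cover now show that a given class-wise difference is bounded and violates (12) with probability $O(e^{-\beta'L})$, for some $\beta'>\beta$.

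For a fixed seed, setting $h$ and coefficients $a_l$, the vector $\sum_la_l\nabla D(x_l)$ is a class-wise difference. Take a union bound over the $M$ settings and a finite net of coefficients. We conclude that, with probability tending to one, (12) holds for all combinations $\sum_la_l\nabla D(x_l)$ whose coefficients and gradients obey any fixed bound.

The same holds for probes drawn from $\mathcal N(\bar\mu+t\delta,\Sigma)$ with $|t|\le\frac12$. Indeed, their likelihood ratio has conditional second moment $e^{rt^2\delta\cdot\Lambda\delta}$, which is bounded in probability.

Fix a small $\tau>0$. Let $\chi$ be smooth and non-decreasing, equal to $\tau$ below $-\tau$ and to $1-\tau$ above $\tau$. Write $\mathbb E_t$ for the average over $x\sim\mathcal N(\bar\mu+t\delta,\Sigma)$ alone, and put
$$G(t)=\mathbb E_t\,\chi(D),\qquad w_t=\mathbb E_t\big[\chi(D)\,\Lambda(x-\bar\mu-t\delta)\big].$$
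Then $G'=\delta\cdot w_t$. Among functions with values in $[0,1]$ and a given Gaussian mean, a half-space indicator has the largest first moment. Hence $\|w_t\|_\Sigma\le\mathcal U(G)$, where $\mathcal U=\Phi'\circ\Phi^{-1}$ is concave.

The density underlying $\mathbb E_t$ is at most $2e^{\delta\cdot\Lambda\delta/8}$ times the test density. By smoothness, $\mathbb E_t|\nabla D|^2$ is thus bounded in probability. Whenever it is finite, integration by parts gives $w_t=\mathbb E_t[\chi'(D)\nabla D]$.

The average $r^{-1}\sum_l\chi'(D(x_l))\nabla D(x_l)$ approximates $w_t$ to within $O_P(r^{-1/2})$, and it satisfies (12) with probability tending to one. Since $r$ and $\eta_0$ are arbitrary,
$$G'(t)\le\sqrt{S(\beta)}\ \mathcal U(G(t))+o_P(1)$$
for each $t$. Also $|G'|\le(\delta\cdot\Lambda\delta)^{1/2}$, so we may take expectations and integrate over $t$.

Put $\bar G=\mathbb EG\in[\tau,1-\tau]$. Jensen's inequality gives
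$$\Phi^{-1}\big(\bar G(\tfrac12)\big)-\Phi^{-1}\big(\bar G(-\tfrac12)\big)\le\sqrt{S(\beta)}+o(1).$$
Consequently
$$\tfrac12\big[1-\bar G(\tfrac12)+\bar G(-\tfrac12)\big]\ge\Phi\big(-\tfrac12\sqrt{S(\beta)}\big)-o(1).$$
The left side differs from the error by at most $\tau+\mathbb P(|D|\le\tau)$. Letting $\tau\to0$ completes the proof of Theorem 1. ∎

## 5 Arbitrary scores and spectra

### 5.1 Comparisons between independent variables

Without gradients, we use the fact that comparing two independent numbers reveals little about either. The proof uses median splitting, as in multidimensional divide-and-conquer [14]. In this section $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

**Lemma 4.** *Let $A,B$ be independent random elements, and let $U(A),V(B)\in\mathbb R^d$. Let $k\ge2$ be an integer. Suppose that for all unit vectors $\theta$ and all $p\ge k$,*
$$\|\theta\cdot U\|_p\le\lambda_U\,p/k,\qquad \|\theta\cdot V\|_p\le\lambda_V\,p/k .$$
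*If $\Pi\in\{0,1\}$ is determined by $k$ comparisons $a_l(A)\ge b_l(B)$, then, with an absolute constant $C$,*
$$|\mathbb E[\Pi\,U\cdot V]|\le C\lambda_U\lambda_V(\mathbb E\Pi)^{1-1/k}.$$

*Proof.* Let $\nu_l$ be the law of $a_l$, and adjoin independent uniform variables $\xi_l$ to $A$. Replace $a_l$ by $\nu_l(-\infty,a_l)+\xi_l\nu_l\{a_l\}$, and $b_l$ by $\nu_l(-\infty,b_l)$. The comparisons are almost surely unchanged, and the $a_l$ now have no atoms.

We partition the sample space into rectangles, treating the comparisons in order. Within the current rectangle, let $t$ be the conditional median of $a_l$. Split according to whether $a_l>t$ and whether $b_l>t$. If the answers differ, the comparison is decided. Otherwise repeat.

Each round decides the comparison with probability $\frac12$. The two deciding cells have conditional probabilities $u/2$ and $(1-u)/2$ for some $u$, and so do the other two cells. For either pair, the sum of the $\frac34$ powers is at most $2^{-1/2}$. The final rectangles $\mathcal R$ therefore satisfy
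$$\sum_{\mathcal R}\mathbb P(\mathcal R)^{3/4}\le\Big(\sum_{j\ge1}2^{-j/2}\Big)^k\le3^k.$$
Let $\ell=-\log\mathbb P(\mathcal R)$ for the rectangle that contains $(A,B)$. The last bound says that $\mathbb Ee^{\ell/4}\le3^k$.

Hölder's inequality with $p=k+\ell$ gives $|\mathbb E[U\mid\mathcal R]|\le e\lambda_U(1+\ell/k)$, and likewise for $V$. On each rectangle $U$ and $V$ are independent and $\Pi$ is constant. Hence
$$|\mathbb E[\Pi\,U\cdot V]|\le e^2\lambda_U\lambda_V\,\mathbb E\big[\Pi(1+\ell/k)^2\big].$$
Since $(1+\ell/k)^2\le64e^{\ell/4k}$, a second use of Hölder's inequality finishes the proof. ∎

### 5.2 Proof of Theorem 2

Constants now depend only on $K$. We may assume $n\ge d$, since additional samples can be ignored. Fix the seed, a setting $h$, and an integer $k$ with $2\le k\le d$. Work in coordinates where $\Sigma=\Sigma_0$, so that the classifier sees all vectors rotated by $O$.

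Put $\bar\sigma=\operatorname{Tr}\Sigma/d$ and $B_t=\frac12[(1-t)I+t\Sigma/\bar\sigma]$ for $0\le t\le1$. Draw $k$ test points
$$x_l=\bar\mu+y_lB_t\delta+\epsilon_l,$$
with independent uniform signs $y_l$ and independent $\epsilon_l\sim\mathcal N(0,\Sigma)$. The true test law corresponds to $t=0$.

Let $\Pi$ indicate that all $k$ points are classified correctly, and put $F(t)=\mathbb E\Pi$. Thus $F^{1/k}$ is the $L^k$ norm of the accuracy given the parameters and training data. Define
$$e=k^{-1/2}\sum_ly_l\epsilon_l,\qquad T=\Lambda\dot B_t,\qquad u=Te.$$
Differentiating the Gaussian density gives $F'=\sqrt k\,\mathbb E[\Pi\,u\cdot\delta]$. Note that $\mathbb E[e\cdot Te]=\operatorname{Tr}\dot B_t=0$.

Let $\omega$ list $\bar\mu$, $\delta$, $Z_\pm$ and the $x_l$, with density $\rho$ given the signs. The average of $\Pi$ over $O$ is invariant under simultaneous rotation of these vectors. Hence
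$$\mathbb E\big[\Pi\,\rho^{-1}\operatorname{div}(\rho\,\Omega\omega)\big]=0$$
for every antisymmetric matrix $\Omega$ that is polynomial in $\omega$. This follows by integrating by parts along the rotations in each coordinate plane.

Choose $\Omega=\delta\wedge u$. Extend $e$ to an orthogonal recombination $e,e_2,\dots,e_k$ of the $\epsilon_l$. In these coordinates the vector field multiplies every vector by $\Omega$, except that
$$\dot e=\Omega e+\sqrt k(\Omega B_t-B_t\Omega)\delta=\Omega e+\sqrt k\,\Theta e.$$
The matrix $\Theta$ does not depend on $e$, and $\|\Theta\|\le C|\delta|^2$. The contributions to the divergence are as follows.

- The vector $\bar\mu$ contributes zero, and $\delta$ contributes $(d-1)\,u\cdot\delta$.
- Each vector $\zeta$ in $Z_+$, $Z_-$ or $\{e_2,\dots,e_k\}$ contributes $\delta\cdot(\zeta\zeta^T\Lambda-\Lambda\zeta\zeta^T)u$. Call the three sums of these centred matrices $W_+$, $W_-$ and $W_0$.
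- The vector $e$ contributes
$$u\cdot\delta+(e\cdot\Lambda Te-\operatorname{Tr}T)\,\delta\cdot e-(e\cdot Te)\,\delta\cdot\Lambda e+\sqrt k\,(\operatorname{Tr}\Theta-e\cdot\Lambda\Theta e).$$

We use the standard moment bounds for Gaussian linear and quadratic forms [16]. In $L^{4k}$, $|\delta|$ is $O(1)$ and $|e|$ is $O(\sqrt d)$. The bilinear forms in $(\delta,e)$ above are $O(\sqrt k)$, and the centred quadratic forms in $e$ are $O(\sqrt{kd})$. If $W$ is one of the three sums and has $j$ terms, Bernstein's inequality gives $\|a\cdot Wb\|_p\le C|a||b|(\sqrt{jp}+p)$ for fixed $a,b$. By Hölder's inequality,
$$\big|d\,\mathbb E[\Pi\,u\cdot\delta]+\mathbb E[\Pi\,\delta\cdot(W_++W_-)u]\big|\le Ck\sqrt d\,F^{1-1/k}. \tag{13}$$

It remains to bound the $W_+$ term, the other being symmetric. Let $\mathcal G$ be generated by $O$, $\mu_+$, the $x_l$ and the $y_l$. Since $\epsilon_l=x_l-\mu_++\frac12\delta-y_lB_t\delta$, we can write $u=u_0+u_1$, with $u_0$ measurable with respect to $\mathcal G$ and $|u_1|\le C\sqrt k|\delta|$. The second part satisfies $\|\delta\cdot W_+u_1\|_k\le Ck\sqrt n$.

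Given $\mathcal G$, the vector $\delta$ is Gaussian, with precision between $dI$ and $(d+Ck)I$. Given the signs, its conditional mean $\bar\delta$ is therefore a centred Gaussian vector with covariance at most $Ckd^{-2}I$. In particular $|\bar\delta|$ is $O(\sqrt{k/d})$ in $L^{2k}$.

Given $\mathcal G$, the scores $s_+$ depend only on $Z_+$. The scores $s_-$ depend only on the independent pair $(\delta,Z_-)$. Lemma 4 applies conditionally, with
$$U=W_+u_0,\quad V=\delta,\qquad \lambda_U=C|u_0|\sqrt{nk},\quad \lambda_V=|\bar\delta|+\sqrt{k/d}.$$
Averaging over $\mathcal G$ with Hölder's inequality gives $|\mathbb E[\Pi\,\delta\cdot W_+u]|\le Ck\sqrt n\,F^{1-1/k}$. Together with (13), this yields
$$\big|(F^{1/k})'\big|\le C\sqrt{nk}/d.$$

At $t=1$, even a classifier that knows all parameters has accuracy at most $\Phi(\|\delta\|_\Sigma/2\bar\sigma)$. Gaussian concentration gives $F(1)^{1/k}\le\Phi(1/2\sqrt{\bar\sigma})+C\sqrt{k/d}$.

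The selected setting is no more accurate than the best of the $M$ settings. Its expected accuracy is therefore at most
$$M^{1/k}\max_hF(0)^{1/k}\le M^{1/k}\Big[\Phi\Big(\frac1{2\sqrt{\bar\sigma}}\Big)+\frac{C\sqrt{nk}}d\Big].$$
Put $b=1+\log M$ and $\varepsilon=(nb/d^2)^{1/3}$. The theorem is trivial unless $\varepsilon\le\frac12$. In that case $k=\lceil b/\varepsilon\rceil$ lies between $2$ and $d$, and the bound is at most $\Phi(1/2\sqrt{\bar\sigma})+C\varepsilon$. ∎

## 6 Phenomenology of the trade-off

### 6.1 The two limits

As $\beta\to0$, the constraint forces $J\to0$, and the term $N$ forces $q$ to become constant. Hence $S(\beta)\to S(0)$. As $\beta\to\infty$, we may take all $J_a$ equal and large. Hence
$$S(\beta)\to S(\infty):=\sum_a\varrho_a/\sigma_a.$$
The value $S(\infty)$ gives the Bayes error. Fisher's pooled discriminant attains it throughout regime (H).

For $0<\beta<\infty$ we have $S(0)<S(\beta)<S(\infty)$. The first inequality holds because perturbing a constant $q$ gains at first order, while $N$ grows only at second order. The second holds because $J_a\le8\beta/\varrho_a$, and the Bayes choice $q_a\propto1/\sigma_a$ is not constant.

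Under (H), smooth class-wise classifiers can therefore approach the Bayes error **if and only if $n\log M/d^2\to\infty$**.

### 6.2 Two eigenvalues

For $m=2$ the optimization is explicit. Write $N=(q_1-q_2)^2/g$, and let $u=[S-S(0)]/[S(\infty)-S(0)]$ be the fraction of the possible gain. Optimizing over $q$ gives
$$g=\frac u{1-u}\Big(\frac1{\varrho_1\sigma_1}+\frac1{\varrho_2\sigma_2}\Big).$$
With $t=J_2/J_1$ we have
$$4R/\gamma_{12}=g(\varrho_1+\varrho_2t)(\sigma_2+\sigma_1/t)+t+1/t-2.$$
Minimizing over $t$ gives the budget needed for the gain $u$:
$$\beta=\frac{\gamma_{12}}4\Big[g(\varrho_1\sigma_2+\varrho_2\sigma_1)+2\sqrt{(1+g\varrho_1\sigma_1)(1+g\varrho_2\sigma_2)}-2\Big].$$

For $\varrho_1=\varrho_2=\frac12$, $\sigma_1=0.05$ and $\sigma_2=0.5$, this gives the following values.

| Gain $u$ | 0 | 0.25 | 0.5 | 0.9 | 1 |
|---|---|---|---|---|---|
| $n\log M/d^2$ | 0 | 0.055 | 0.155 | 1.33 | $\infty$ |
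| Optimal limiting error | 17.0% | 12.1% | 8.8% | 5.5% | 4.9% |

## 7 Discussion

We asked what a class-wise classifier gains from choosing its hyperparameters jointly. For smooth classifiers under (H), the answer is the curve (1). The optimal use of the shared setting is to name a reference point close to both class means. Each class already knows roughly where that point lies, so naming it takes order $d^2/n$ bits, far fewer than its $d$ coordinates.

Theorem 2 bears directly on the comparison in [1]. In our model, with $n=O(d)$, evidence maximization and cross-validation over any $e^{o(d)}$ settings face the same nearest-centroid bound. No choice of class-wise prior removes it. To exploit shared correlations the classes must exchange more information, as they do through Friedman's pooled covariance estimate [4].

Our construction searches exponentially many candidate points, so it establishes a limit on information and does not address computational cost. We have not proved that (1) bounds non-smooth scores when $\beta>0$. For those we have only Theorem 2. The exact curves for continuous spectra, and for $n\asymp d$ or $n\asymp d^2$, also remain open.
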